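\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\tw}{\widetilde{\mathbf{w}}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}
\title{Federated Learning with Differential Privacy:\\ A Short Proof of the Convergence Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) can be protected against eavesdroppers by perturbing the models that are exchanged. For one such scheme, noising before model aggregation FL (NbAFL), Wei \emph{et al.} bounded the expected excess loss after $T$ rounds at privacy level $\epsilon$ by a geometrically decaying term plus two noise terms, of orders $T/\epsilon$ and $T^2/\epsilon^2$. In this paper, we give a short proof of this bound. The noise is averaged out first, Jensen's inequality then replaces the aggregate by a single client, and the optimality condition of that client finishes the estimate. The proof keeps the original contraction factor and gives three improvements: 1) The term of order $T/\epsilon$ can be deleted; 2) The losses need not be Lipschitz, a hypothesis that together with the others forces the global loss to be constant; 3) The same bound holds when only $K$ random clients take part in each round, so this case needs no separate proof. Like the original derivation, the proof concerns the recursion without clipping and a contraction factor below one. We show by examples that both restrictions are needed, and that the noise term must in general depend on the dimension of the model.
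\end{abstract}

\section{Introduction}
Federated learning (FL) trains a common model on data that stay with their owners~\cite{McMahan}. The models sent between the clients and the server still carry information about those data, and a standard remedy is to add noise calibrated for differential privacy (DP)~\cite{Dwork}. One then wants to know how much the noise costs in training loss. Wei \emph{et al.}~\cite{Wei} addressed this question for a scheme called noising before model aggregation FL (NbAFL). Their main result, \cite[Theorem~2]{Wei}, bounds the expected loss after $T$ rounds, and \cite[Theorem~3]{Wei} is a variant for $K$ randomly scheduled clients.

Without noise and clipping, NbAFL is the FedProx method of Li \emph{et al.}~\cite{FedProx}. Their analysis bounds the progress of the full average of the local models, and then bounds the deviation of a sampled average from it. The work in~\cite{Yuan} obtained stationarity guarantees for Lipschitz losses without a dissimilarity condition, using a variance estimate for the sampled direction in the smooth case. The work in~\cite{Anyszka} obtained linear rates for an extrapolated variant under the Polyak--\L ojasiewicz (PL) condition. It passes through Moreau envelopes and leads to different constants.

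The proof in~\cite{Wei} follows~\cite{FedProx} and carries the noise through its triangle inequalities. This produces a product of the norms of the noise and the gradient, which is then controlled by a Lipschitz hypothesis. Several later papers have examined the result. The work in~\cite{Talaei} objected to the direction in which the PL inequality is used and proposed a bound without geometric decay. The work in~\cite{Rajkumar} corrected the sensitivity estimate that determines the noise level. The work in~\cite{Zhang} showed that clipping the local models can prevent convergence.

In this paper, we remove the noise and the aggregation \emph{before} estimating any step. The noise has mean zero, so it costs only its second moment. The loss is convex, so an average of local models is no worse than one of them chosen at random. It remains to study one noiseless step of one client. The proof needs no bound on the gradients, no first absolute moment of the noise, no auxiliary minimizer and no variance calculation for the sampling. The three short appendices below replace Appendices~D, E and~G of~\cite{Wei} and give smaller bounds in both of its convergence theorems.

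The individual tools are known. Our one-client estimate is the calculation of~\cite{FedProx} for exact local solutions, applied to a single client instead of the average, and the constant $\lambda_2$ below comes from there. Cancelling centered noise and unrolling a PL recursion are standard for stochastic gradient methods~\cite{Karimi}, and Jensen's inequality is a familiar way to handle averaged iterates. The simplification lies in the order in which these tools are used.

Section~\ref{sec:pre} describes the scheme and the bound to be proved. Section~\ref{sec:conv} gives the convergence analysis, and Section~\ref{sec:K} applies it to random scheduling. Section~\ref{sec:ex} examines the hypotheses, and Section~\ref{sec:con} concludes. Table~\ref{tab:not} lists the main symbols.

\begin{table}[ht]
\caption{Main Symbols}\label{tab:not}
\centering
\begin{tabular}{ll}
\hline
$N$, $K$ & Numbers of clients and of scheduled clients\\
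$T$, $d$ & Number of rounds, dimension of the model\\
$F_i$, $F$ & Local and global loss functions\\
$p_i$, $a_i$ & Weights in the loss and in the aggregation\\
$\bw_i$, $\tw^{(t)}$ & Local model, model broadcast after round $t$\\
$\bn$, $V$ & Total noise in a round, bound on $\E\{\|\bn\|^2\}$\\
$\mu$ & Coefficient of the proximal term\\
$\rho$, $l$, $B$ & Smoothness, PL and dissimilarity constants\\
$\Theta$ & Initial gap $F(\bw^{(0)})-F(\bw^*)$\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:pre}
This section fixes the recursion and recalls the result of~\cite{Wei}.

\subsection{Federated Learning with Noise}
Client $i$ has a loss $F_i:\R^d\to\R$ and a weight $p_i\ge0$, where $\sum_{i=1}^Np_i=1$. The global loss $F=\sum_ip_iF_i$ has a minimizer $\bw^*$. Training starts from $\tw^{(0)}=\bw^{(0)}$, and we write $\Theta=F(\bw^{(0)})-F(\bw^*)$. Given the broadcast model $\bw=\tw^{(t)}$ and a constant $\mu>0$, one round computes
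\begin{align}
\bw_i&=\arg\min_{\bx}\Big\{F_i(\bx)+\frac{\mu}{2}\|\bx-\bw\|^2\Big\},\label{eq:local}\\
\tw^{(t+1)}&=\sum_{i=1}^Na_i\bw_i+\bn.\label{eq:agg}
\end{align}
The probability vector $a=(a_1,\dots,a_N)$ and the noise $\bn$ are drawn independently of the earlier rounds. We require only that
\begin{equation}\label{eq:random}
\E\{a_i\}=p_i,\quad \E\{\bn\mid a\}=\mathbf{0},\quad \E\{\|\bn\|^2\}\le V.
\end{equation}
When all clients participate, $a_i=p_i$.

\subsection{Noise for Differential Privacy}
In NbAFL, $p_i=1/N$, and $\bn$ is the average of the clients' Gaussian noises plus a Gaussian noise added by the server. With full participation, the prescribed variances give $\bn\sim\mathcal N(\mathbf 0,\sigma_{\rm A}^2\mathbf I_d)$, so that we may take
\begin{equation}\label{eq:sigma}
V=d\sigma_{\rm A}^2,\qquad \sigma_{\rm A}=\frac{2cC\max\{T,L\sqrt N\}}{mN\epsilon}.
\end{equation}
Here $(\epsilon,\delta)$ is the intended privacy level, $c\ge\sqrt{2\ln(1.25/\delta)}$, $m$ is the smallest local sample size, $L$ is the number of exposed uploads, and $C$ is the radius of the ball to which NbAFL clips the local models. We treat \eqref{eq:sigma} as part of the algorithm and make no privacy claim. Another calibration, such as that of~\cite{Rajkumar}, changes only $V$.

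\subsection{The Bound of Wei et al.}\label{sec:wei}
We use the following hypotheses.

\begin{assumption}\label{ass}
There are constants $0<l\le\rho$ and $B\ge1$ such that, on $\R^d$:
\begin{enumerate}
\item each $F_i$ is convex and has a $\rho$-Lipschitz gradient;
\item $\|\nabla F(\bw)\|^2\ge2l\,(F(\bw)-F(\bw^*))$;
\item $\sum_ip_i\|\nabla F_i(\bw)\|^2\le B^2\|\nabla F(\bw)\|^2$.
\end{enumerate}
\end{assumption}

Items 1) and 2) are part of~\cite[Assumption~1]{Wei}. Item 3) is the defining property of the constant $B$ that appears in the bound. Wei \emph{et al.} also assume that each $F_i$ is $\beta$-Lipschitz and that $\|\nabla F_i-\nabla F\|\le\varepsilon_i$. We need neither condition, but Remark~\ref{rem:het} shows that the latter can replace item 3).

Since $\nabla F$ is $\rho$-Lipschitz, integration along a segment gives the descent inequality~\cite[Lemma~1.2.3]{Nesterov}
\begin{equation}\label{eq:descent}
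F(\bx+\bu)\le F(\bx)+\langle\nabla F(\bx),\bu\rangle+\frac\rho2\|\bu\|^2.
\end{equation}
For nonconstant $F$, the normalizations $l\le\rho$ and $B\ge1$ are automatic. The first follows from \eqref{eq:descent} with $\bu=-\nabla F(\bx)/\rho$, and the second from Jensen's inequality. Put
\begin{equation}\label{eq:P}
\lambda_2=-\frac1\mu+\frac{\rho B}{\mu^2}+\frac{\rho B^2}{2\mu^2},\qquad P=1+2l\lambda_2.
\end{equation}
As $\rho B^2\ge l$, we have $P\ge(1-l/\mu)^2\ge0$.

The bound of~\cite[Theorem~2]{Wei} is
\begin{multline}\label{eq:wei}
\E\{F(\tw^{(T)})-F(\bw^*)\}\\
\le P^T\Theta+\Big(\frac{\kappa_1T}{\epsilon}+\frac{\kappa_0T^2}{\epsilon^2}\Big)(1-P^T),
\end{multline}
where
\begin{equation*}
\kappa_1=\frac{(1+\rho B)\beta c}{\mu m(1-P)}\sqrt{\frac{2}{N\pi}},\quad
\kappa_0=\frac{\rho c^2}{2m^2(1-P)N}.
\end{equation*}
Its derivation in~\cite[Appendices~D and~E]{Wei} relies on three conventions that the statement does not list.
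\begin{enumerate}
\item[C1)] The iterates follow \eqref{eq:local}--\eqref{eq:agg}; that is, the clipping step is left out.
\item[C2)] $\lambda_2<0$, or equivalently $P<1$.
\item[C3)] The second moment of the noise is
\begin{equation}\label{eq:V0}
V_0=\frac{c^2T^2}{m^2N\epsilon^2}.
\end{equation}
This is \eqref{eq:sigma} with $T\ge L\sqrt N$, $d=N$ and $2C=1$.
\end{enumerate}
We keep C1 and C2, and allow any $V$. Section~\ref{sec:ex} shows that \eqref{eq:wei} can fail under Assumption~\ref{ass} if any of the three is dropped. It also covers the literal statement, with the global Lipschitz hypothesis and without the conventions.

\section{Convergence Analysis of NbAFL}\label{sec:conv}
We first reduce a noisy aggregate to the individual clients.

\begin{lemma}[Removing the noise and the aggregation]\label{lem:agg}
Under Assumption~\ref{ass}.1 and \eqref{eq:random}, any fixed $\bx_1,\dots,\bx_N\in\R^d$ satisfy
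\begin{equation}\label{eq:lem1}
\E\Big\{F\Big(\sum_ia_i\bx_i+\bn\Big)\Big\}\le\sum_ip_iF(\bx_i)+\frac{\rho V}{2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:agg}.
\end{IEEEproof}

The sum on the right is the expected global loss at the model of one client, drawn with probabilities $p_i$. The next lemma bounds it.

\begin{lemma}[Progress of one random client]\label{lem:one}
Fix $\bw$ and define $\bw_i$ by \eqref{eq:local}. Let $\bg=\nabla F(\bw)$ and $G=(\sum_ip_i\|\nabla F_i(\bw)\|^2)^{1/2}$. Under Assumption~\ref{ass}.1,
\begin{equation}\label{eq:lem2}
\sum_ip_iF(\bw_i)-F(\bw)\le-\frac{\|\bg\|^2}{\mu}+\frac{\rho\|\bg\|G}{\mu^2}+\frac{\rho G^2}{2\mu^2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:one}.
\end{IEEEproof}

The two lemmas and the PL condition give the main result.

\begin{theorem}[Convergence bound]\label{thm}
Suppose that Assumption~\ref{ass} holds and $\lambda_2<0$. For every $T\ge1$, the recursion \eqref{eq:local}--\eqref{eq:random} satisfies
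\begin{equation}\label{eq:main}
\E\{F(\tw^{(T)})-F(\bw^*)\}\le P^T\Theta+\frac{\rho V}{2}\cdot\frac{1-P^T}{1-P}.
\end{equation}
In particular, for $V=V_0$ the bound \eqref{eq:wei} holds, even with $\kappa_1$ replaced by $0$. For the noise \eqref{eq:sigma}, with arbitrary $d$, $C$, $L$ and $T$, the right side of \eqref{eq:main} equals
\begin{equation}\label{eq:general}
P^T\Theta+\frac{4C^2d}{N}\cdot\frac{\kappa_0\max\{T^2,L^2N\}}{\epsilon^2}\,(1-P^T).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:thm}.
\end{IEEEproof}

Thus the cost of privacy in the bound is proportional to $1/\epsilon^2$. The term in $1/\epsilon$ in \eqref{eq:wei} arises from bounding an inner product of mean zero by a product of norms.

\begin{remark}\label{rem:het}
A finite $B$ forces the clients of positive weight to share a minimizer, as observed in~\cite{Yuan}. The condition $\|\nabla F_i-\nabla F\|\le\varepsilon_i$ does not, so it does not by itself yield a uniform $B$. Lemma~\ref{lem:one} handles this condition directly. With $\zeta^2=\sum_ip_i\varepsilon_i^2$, it gives $G^2\le\|\bg\|^2+\zeta^2$ and hence $\|\bg\|G\le\|\bg\|^2+\zeta^2/2$. For $\mu>3\rho/2$, the same proof therefore gives \eqref{eq:main} without item 3), with $B=1$ in \eqref{eq:P} and with $\rho V/2+\rho\zeta^2/\mu^2$ in place of $\rho V/2$.
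\end{remark}

\section{$K$-Client Random Scheduling}\label{sec:K}
Now let $p_i=1/N$, and let the server average over a uniformly random set of $K$ clients in each round. Then $a_i$ equals $1/K$ with probability $K/N$ and is zero otherwise. Hence \eqref{eq:random} holds, and Theorem~\ref{thm} applies as it stands.

For this policy, the bound derived in~\cite[Appendix~G]{Wei} is
\begin{equation}\label{eq:weiK}
Q^T\Theta+\frac{1-Q^T}{1-Q}\big(\alpha_1\beta\,\E\{\|\bn\|\}+\alpha_0\,\E\{\|\bn\|^2\}\big),
\end{equation}
where $\alpha_1>0$, $\alpha_0=\rho+2\rho K/N$, and $\mu$ is chosen so that
\begin{equation}\label{eq:Q}
Q=P+\frac{2l}{\mu^2}\Big(\frac{\rho B^2}{K}+\frac{2\rho B^2}{\sqrt K}+\frac{\mu B}{\sqrt K}\Big)<1.
\end{equation}
The statement of~\cite[Theorem~3]{Wei} is \eqref{eq:weiK} with particular values inserted for the two moments. The following comparison holds whatever those values are.

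\begin{corollary}[Convergence with $K$ scheduled clients]
Under Assumption~\ref{ass} and \eqref{eq:Q}, $K$-random scheduling satisfies \eqref{eq:main} with $V=\E\{\|\bn\|^2\}$, and the right side of \eqref{eq:main} is at most \eqref{eq:weiK}.
\end{corollary}
\begin{IEEEproof}
We have $0\le P<Q<1$ and $\rho/2<\alpha_0$. Both $x^T$ and $\sum_{t=0}^{T-1}x^t$ are nondecreasing for $x\ge0$.
\end{IEEEproof}

\begin{remark}
Condition \eqref{eq:Q} requires $K>B^2$, a restriction that also appears in~\cite[Remark~5]{FedProx}. Theorem~\ref{thm} requires only $\mu>\rho B+\rho B^2/2$, and holds for every $K\ge1$.
\end{remark}

\section{The Role of the Hypotheses}\label{sec:ex}
This section is not used in the proof of Theorem~\ref{thm}. It explains why we drop the Lipschitz hypothesis and state C1--C3 explicitly.

\subsection{The Lipschitz Hypothesis}
Bounded gradients are known to be incompatible with strong convexity on $\R^d$~\cite{Nguyen}. A similar conflict occurs here.

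\begin{proposition}[The literal statement]\label{prop}
If Assumption~\ref{ass} holds and every $F_i$ is $\beta$-Lipschitz on $\R^d$, then $F$ is constant. Consequently \eqref{eq:wei} holds, with or without clipping, for any noise and any $P\ne1$.
\end{proposition}
\begin{IEEEproof}
The PL condition gives $F\le F(\bw^*)+\beta^2/(2l)$. Since $F$ lies above each of its tangent planes, all of them are horizontal. So the left side of \eqref{eq:wei} is zero. The right side is a nonnegative multiple of $\sum_{t=0}^{T-1}P^t$, and $P\ge0$.
\end{IEEEproof}

The bound therefore has content only when the global Lipschitz hypothesis is relaxed, as it is in Theorem~\ref{thm}. The three examples below are quadratic. They satisfy Assumption~\ref{ass}, and they satisfy the two additional conditions of~\cite{Wei} on every ball. In \eqref{eq:wei} we take $\beta$ to be a Lipschitz constant on any fixed ball.

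\subsection{Clipping}
The following example adapts one from~\cite{Zhang}. Let every $F_i(\bw)$ equal $\frac\rho2\|\bw-\bw^*\|^2$, and take $\bw^{(0)}=\bw^*$ and $\mu=2\rho$. Then $l=\rho$, $B=1$, $P=3/4$ and $\Theta=0$. Suppose that $\|\bw^*\|=2C$. An average of clipped models has norm at most $C$, so the expected excess loss is at least $\rho C^2/2$ after every round. The right side of \eqref{eq:wei} tends to zero as $m\to\infty$. Thus C1 cannot be dropped.

Clipping can instead be paid for. Suppose that in each round it raises $\E\{\sum_ip_iF(\bw_i)\}$ by at most $\chi\ge0$. Applying Lemma~\ref{lem:agg} to the clipped models gives \eqref{eq:main} for the clipped algorithm, with $\rho V/2+\chi$ in place of $\rho V/2$.

\subsection{The Sign of $\lambda_2$}
Take two clients of equal weight on $\R^2$, with $F_1(x,y)=22x^2$ and $F_2(x,y)=(x+y)^2/2$. Since $F$ is a positive definite quadratic form, Assumption~\ref{ass} holds with $\rho=44$, some finite $B$, and every sufficiently small $l$. Let $\mu=2$, so that $\lambda_2>0$. From $\bw^{(0)}=(0,4)$, the local models are $(0,4)$ and $(-1,3)$. Their average has loss $5$, whereas $\Theta=4$, and centered noise cannot lower the expected loss. For $T=1$, the right side of \eqref{eq:wei} tends to $4$ as $l\to0$ and $m\to\infty$. Thus C2 cannot be dropped.

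The objection of~\cite{Talaei} is therefore valid for $\lambda_2>0$, while for $\lambda_2<0$ the PL inequality points the right way. If $\lambda_2\ge0$ and the PL condition is replaced by $\|\nabla F\|\le\beta$, summing \eqref{eq:step} below gives the bound $\Theta+T(\lambda_2\beta^2+\rho V/2)$. With the value of $V$ used in~\cite{Talaei}, this is the bound proposed there without its term in $1/\epsilon$.

\subsection{The Dimension}
Let every $F_i(\bw)$ equal $\frac\rho2\|\bw\|^2$, and take $\bw^{(0)}=\mathbf 0$, $\mu=2\rho$ and the noise \eqref{eq:sigma}. The noise of the last round alone gives $\E\{F(\tw^{(T)})\}\ge\rho d\sigma_{\rm A}^2/2$. This grows without bound in $d$, while the right side of \eqref{eq:wei} does not depend on $d$. Thus C3 cannot be dropped unless the constant is changed, as it is in \eqref{eq:general}. For $T=1$, this example attains equality in \eqref{eq:main}.

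\section{Conclusions}\label{sec:con}
We have derived the convergence bound of NbAFL from an estimate for one noiseless step of one client. Removing the noise and the aggregation first eliminates the Lipschitz hypothesis and the term of order $T/\epsilon$. It also makes full participation and $K$-random scheduling two cases of one theorem, with the same contraction factor.

\appendices
\section{Proof of Lemma~\ref{lem:agg}}\label{app:agg}
Apply \eqref{eq:descent} with $\bx=\sum_ia_i\bx_i$ and $\bu=\bn$. The inner product has mean zero because $\E\{\bn\mid a\}=\mathbf 0$, so
\begin{equation*}
\E\{F(\bx+\bn)\}\le\E\{F(\bx)\}+\rho V/2.
\end{equation*}
By convexity, $F(\bx)\le\sum_ia_iF(\bx_i)$, and this sum has mean $\sum_ip_iF(\bx_i)$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:one}}\label{app:one}
Write $\bg_i=\nabla F_i(\bw)$, $\bs_i=\bw-\bw_i$ and $\be_i=\bg_i-\nabla F_i(\bw_i)$. The optimality condition of \eqref{eq:local} is $\nabla F_i(\bw_i)=\mu\bs_i$, that is,
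\begin{equation*}
\bg_i=\mu\bs_i+\be_i.
\end{equation*}
Convexity of $F_i$ gives $\langle\be_i,\bs_i\rangle\ge0$, and hence $\mu\|\bs_i\|\le\|\bg_i\|$. Smoothness gives $\|\be_i\|\le\rho\|\bs_i\|$. By \eqref{eq:descent},
\begin{align*}
F(\bw_i)-F(\bw)&\le-\frac{\langle\bg,\bg_i-\be_i\rangle}{\mu}+\frac\rho2\|\bs_i\|^2\\
&\le-\frac{\langle\bg,\bg_i\rangle}{\mu}+\frac{\rho\|\bg\|\|\bg_i\|}{\mu^2}+\frac{\rho\|\bg_i\|^2}{2\mu^2}.
\end{align*}
Average with the weights $p_i$, using $\sum_ip_i\bg_i=\bg$ and the Cauchy--Schwarz bound $\sum_ip_i\|\bg_i\|\le G$. \hfill$\square$

\section{Proof of Theorem~\ref{thm}}\label{app:thm}
Condition on $\tw^{(t)}=\bw$. Since $G\le B\|\bg\|$, Lemmas~\ref{lem:agg} and~\ref{lem:one} give
\begin{equation}\label{eq:step}
\E\{F(\tw^{(t+1)})\mid\tw^{(t)}=\bw\}\le F(\bw)+\lambda_2\|\bg\|^2+\frac{\rho V}{2}.
\end{equation}
As $\lambda_2<0$, the PL condition gives $\lambda_2\|\bg\|^2\le2l\lambda_2(F(\bw)-F(\bw^*))$. Therefore $\Delta_t=\E\{F(\tw^{(t)})-F(\bw^*)\}$ satisfies
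\begin{equation*}
\Delta_{t+1}\le P\Delta_t+\rho V/2,\qquad\Delta_0=\Theta.
\end{equation*}
Since $P\ge0$, induction gives \eqref{eq:main}. Finally, $\rho V_0/(2(1-P))=\kappa_0T^2/\epsilon^2$, which yields \eqref{eq:wei} without its $\kappa_1$ term, and substituting \eqref{eq:sigma} instead yields \eqref{eq:general}. \hfill$\square$

\end{document}
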